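# Cross-layer Design with Greedy Scheduling Can Emulate Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dual decomposition gives a joint congestion control, routing and scheduling algorithm that approaches the optimum when the link layer computes a maximum weight schedule. Its distributed version computes a greedy matching instead. This paper asks which price dynamics can then occur. For any continuous vector field on a box of positive prices and any accuracy, we construct a wireless network in which the prices of designated sources follow that field, up to a constant change of time scale, for all small stepsizes. The network has primary interference, one destination and identical logarithmic utilities, and it can be started from empty queues. With fixed channels the emulation lasts as long as the prices stay in the box. With i.i.d. fading bounded away from zero and infinity, it does so with high probability up to a time exponential in the inverse stepsize. The networks are large and their link capacities are widely spread.**

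**We then consider general scale-invariant schedulers whose mean service is continuous almost everywhere. If the mean service is not a gradient, copies of the scheduler joined by perfectly scheduled links emulate arbitrary dynamics from suitable initial prices. For deterministic, monotone schedulers with finitely many channel states and service vectors, this gives an alternative. Either the scheduler is an exact maximum weight rule over some rate region, outside a null set of weights, or it is universal in this sense, however good its approximation ratio.**

## I. Introduction

We study the cross-layer design of Chen, Low, Chiang and Doyle [1]. In that design each source sets its rate from the congestion price at its own node, and price differences between neighbors determine routing and scheduling. When the scheduling subproblem is solved exactly, the three layers carry out a subgradient method on a convex dual function. For distributed operation, [1] substitutes a greedy matching. We ask what the three layers compute after this substitution.

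Three observations lead to this question. First, the guarantee offered for the greedy version compares its utility with that of an exact design on half the rate region. Such a bound says little about the trajectory of any one flow.

Second, in the simulations of [1] the greedy version settles near stable values, and it does especially well when the channels vary. One may therefore suspect that it solves some other optimization problem, at least under fading.

Lastly, the premise of layering as optimization decomposition [3] is that layers can be designed separately and coupled through prices. It is then important to know what a replacement layer must satisfy for the system to keep converging.

We show that greedy scheduling places no restriction on the dynamics of a designated set of prices. They can approximately follow any continuous vector field on a box of positive prices (Theorem 2), also when all queues are initially empty (Theorem 3). This holds for fixed channels and, for exponentially many slots, under any i.i.d. fading bounded away from zero and infinity. In particular, with fixed channels a source rate can oscillate forever by an arbitrarily large factor that does not shrink with the stepsize. Long-run average rates can also depend on the initial prices.

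The mechanism is a path of three links, in which the price at one end controls the traffic at the other end with almost no reaction. Such one-way influence is impossible in a gradient system.

We next show that the lack of a gradient is all that is needed, provided the network may also contain perfectly scheduled fixed-rate links and the initial prices can be chosen (Theorem 10). For deterministic monotone schedulers with finitely many outcomes, the only way to avoid this is to optimize exactly over some region (Theorem 11).

These are worst-case results. The networks depend on the field to be emulated, and the designated sources are a small part of them.

## II. Related work

The closest earlier work is by Lin and Shroff [10]. They bound the performance of cross-layer congestion control under any scheduler that attains a fixed fraction of the maximum weight. They also observe, using a policy built for the purpose, that rates and prices may loop instead of converging. We treat the greedy scheduler itself, obtain arbitrary dynamics, and identify the property of a scheduler that causes them.

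Greedy scheduling has mostly been studied through local pooling [5], [9], with extensions to multi-hop traffic [17] and to fading [11]. These works determine which arrival rates keep the queues bounded. In our constructions the queues stay bounded, and the issue is how they move. Congestion control can also have several equilibria when sources react to different prices [16], and can oscillate under asynchronous updates [8]. Here all sources use the same rule and update together.

Universality theorems are known for market excess demand (the Sonnenschein–Mantel–Debreu theorem, see [4]), for competing species [14], and for replicator dynamics [2]. We take the form of our question from them. Our use of auxiliary variables to turn linear couplings into a general field is adapted from recurrent neural networks [6]. The connection between monotone allocation rules, convex potentials and exact maximization comes from mechanism design [12], and the convexity argument for Theorem 11 is a relative of the theorem of Saks and Yu [13]. To our knowledge, no universality result has been given for backpressure or for greedy scheduling.

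## III. Model

### A. Joint Design with Greedy Scheduling

A network is a finite graph with one destination $d$, a set of sources, nominal link capacities $c_l>0$, and a cap $X$ on source rates. Every source has utility $\log x$. In slot $t$, link $l$ has capacity $c_lh_l(t)$. The multipliers $h_l(t)$ are i.i.d. over links and slots, with an arbitrary law on $[1,H]$ of mean $\bar h$. The case $H=1$ is that of fixed channels. After rescaling, the channel laws simulated in [1] are of this form.

Each node $i$ holds a price $p_i\ge0$, with $p_d=0$. The *differential* of a link is the absolute difference of the prices at its ends. In each slot:

1) Each source sends at rate $x_i=\min\{1/p_i,X\}$. Other nodes have $x_i=0$.

2) The weight of a link is its current capacity times its differential. Links are scanned in order of decreasing weight, and a link is scheduled if it shares no node with a link already scheduled.

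3) A scheduled link carries its current capacity from its higher-priced end to its lower-priced end. It carries nothing if the two prices are equal.

4) For $i\ne d$, with stepsize $\gamma$,
$$p_i(t+1)=\big[p_i(t)+\gamma\,(x_i(t)+\text{inflow}_i(t)-\text{outflow}_i(t))\big]^+. \tag{1}$$

Ties in step 2 are broken by an arbitrary ordering of the links, chosen before the channel state of the slot is drawn. This is Algorithm 1 or 3 of [1], run with its Algorithm 2, the distributed greedy matching of [7]. Prices are real numbers, as in (18) and (33) of [1].

### B. Problem Formulation

We write $\|\cdot\|$ for the maximum norm and $e_i$ for the $i$th unit vector. A *box* is a product of nondegenerate compact intervals in $(0,\infty)$. Let $F:B\to\mathbb R^m$ be a field on a box $B$. A sequence $z(0),\dots,z(\tau)$ with $z(r)\in B$ for $r<\tau$ is an *$\epsilon$-solution of $F$ with step $\sigma$* if
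$$\Big\|z(t)-z(s)-\sigma\sum_{r=s}^{t-1}F(z(r))\Big\|\le\epsilon\,\big(1+\sigma(t-s)\big)\qquad\text{for all } s\le t\le\tau. \tag{2}$$

*Definition 1:* A network with $m$ marked sources *$\epsilon$-emulates* $F$ on $B$ if there are $\kappa,c,\gamma_0>0$ with the following property. For each $z^0\in B$ there is a relatively open set of price vectors, containing one whose marked prices equal $z^0$, such that for every $\gamma\le\gamma_0$ and every $p(0)$ in that set:

- With probability at least $1-e^{-c/\gamma}$, the marked prices form an $\epsilon$-solution of $F$ with step $\kappa\gamma$ until they leave $B$ or slot $e^{c/\gamma}$ is reached.
- If the channels are fixed (and, in Section V, the scheduler is deterministic), this holds surely and with no limit on the number of slots.

The network does not depend on $\gamma$. In our networks the cap is inactive on $B$, so the marked rates are $1/z_i$. Prescribing the dynamics of the marked prices is thus the same as prescribing that of the marked rates.

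## IV. Price dynamics under greedy scheduling

### A. Main Results

Fix any fading law on $[1,H]$.

*Theorem 2:* For every box $B$, every continuous $F:B\to\mathbb R^m$ and every $\epsilon>0$, some network $\epsilon$-emulates $F$ on $B$.

The initial prices in Theorem 2 are specially chosen. Since prices are scaled queue lengths, it is natural to start them at zero.

*Theorem 3:* In the setting of Theorem 2, let $z^0$ be an interior point of $B$. There are a network and constants $T,\kappa,c,\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$ and $p(0)=0$, with probability at least $1-e^{-c/\gamma}$. In slot $\lceil T/\gamma\rceil$ the marked prices are within $\epsilon$ of $z^0$. From then on they form an $\epsilon$-solution of $F$ with step $\kappa\gamma$, until they leave $B$ or slot $e^{c/\gamma}$ is reached. With fixed channels this holds surely and with no limit on the number of slots.

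Because (2) holds on every window, these theorems also control long-run behavior.

*Corollary 4:* Let $F$ be Lipschitz, let $\mathcal A$ be a compact, asymptotically stable invariant set of $\dot z=F(z)$ in the interior of $B$, and let $\delta,T>0$. If $\epsilon$ and $\sigma$ are small enough, an $\epsilon$-solution with step $\sigma$ that starts within $\epsilon$ of $\mathcal A$ always stays within $\delta$ of $\mathcal A$. On every window of $T/\sigma$ steps it is within $\delta$ of a true solution.

### B. Circuits

We first design the links that produce the field. Subsection IV-C embeds them in a network.

A *circuit* over a box $B\subset(0,\infty)^n$ is a finite collection of node-disjoint graphs with nominal capacities, called *elements*. Each node is labelled either by an index $i\le n$ or by a constant $\theta>0$. At the point $z\in B$, its *nominal price* is $z_i$ or $\theta$ respectively.

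For node prices $q$, let $I_i(q)$ be the expected net amount delivered in one slot to the nodes labelled $i$, when each element is scheduled in isolation. Let $Z_\eta(q)$ be the total nominal capacity of the elements that contain a link of differential less than $\eta$.

*Definition 5:* A circuit *realizes* $G:B\to\mathbb R^n$ within $\epsilon$ if there is $\eta>0$ such that
$$\|I(q)-G(z)\|+2HZ_\eta(q)\le\epsilon$$
for all $z\in B$, all $q$ within $\eta$ of the nominal prices at $z$, and all tie orderings. The field $G$ is *realizable* if it can be realized within every $\epsilon>0$.

The definition remains satisfied when $\eta$ is decreased. Taking the union of two circuits adds their fields, and multiplying all capacities by a constant multiplies the field. Hence the realizable fields form a convex cone that is closed under uniform limits.

*Lemma 6:* The following fields are realizable:

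(a) $g(z_i)e_i$, for every continuous nonincreasing $g$, including constants of either sign;

(b) $z_je_i$ and $-z_je_i$, for $i\ne j$.

*Proof:* (a) A single link of capacity $c$ between labels $i$ and $\theta$ delivers $c\bar h\,\mathrm{sign}(\theta-z_i)$ on average. Placing $\theta$ above or below the range of $z_i$ gives constants of both signs.

For general $g$, let $\theta_0<\dots<\theta_R$ divide the range of $z_i$ evenly. Attach a link of capacity $(g(\theta_{r-1})-g(\theta_r))/(2\bar h)$ to each $\theta_r$ with $r\ge1$, omitting links of capacity zero. Their total delivery is a step approximation of $g$, up to a constant. If $6\eta$ is less than the spacing, at most one link can have the wrong direction or a differential below $\eta$. Its capacity tends to zero as $R\to\infty$.

(b) The element is a path whose four nodes have labels $j,P,\theta,i$ in this order. Its links $1,2,3$ have capacities $\delta$, $s/(P-\theta)$ and $1$. Here $\theta$ lies above or below the range of $z_i$, and $P$ exceeds $\theta$ and the range of $z_j$. Before fading, the weights are
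$$w_1=\delta(P-z_j),\qquad w_2=s,\qquad w_3=|\theta-z_i|.$$
Given $\delta>0$, choose in turn $s_1>H\max_B w_3$, then $P$ with $\min_B w_1>Hs_1$, and then $s_2>H\max_B w_1$.

For $s\in[s_1,s_2]$, link 3 is the lightest in every channel state. So the schedule is $\{1,3\}$ if $s<w_1h_1/h_2$, and $\{2\}$ if $s>w_1h_1/h_2$. In the first case the delivery is $\delta h_1e_j\pm h_3e_i$, with the sign determined by the position of $\theta$. In the second case it is zero. The threshold $w_1h_1/h_2$ always lies in $(s_1,s_2)$.

Take copies of the element with values of $s$ evenly spaced in $[s_1,s_2]$, at spacing $\Delta$. For a given $(h_1,h_2,h_3)$, the number of copies that schedule $\{1,3\}$ is $(w_1h_1/h_2-s_1)/\Delta+O(1)$. For small $\eta$ this remains true under perturbation of the prices and for any tie ordering, and $Z_\eta=0$. After all capacities are multiplied by $\Delta/\delta$, the mean delivery is
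$$E\Big[(\delta h_1e_j\pm h_3e_i)\Big((P-z_j)\frac{h_1}{h_2}-\frac{s_1}{\delta}\Big)\Big]+O(\Delta/\delta).$$
Let $\Delta\to0$ and cancel the constant term using (a). We find that
$$\mp E[h_1h_3/h_2]\,z_je_i-\delta\,E[h_1^2/h_2]\,z_je_j$$
is realizable. Now let $\delta\to0$. ■

Note that fading does not weaken this element. It changes only the coefficient of the coupling.

### C. From Circuits to Networks

Two more steps are needed, both proved in the Appendix. The first shows that the fields of Lemma 6 suffice once auxiliary variables are added.

*Lemma 7:* Given $B$, a continuous $F$ and $\epsilon>0$, there are a box $Y\subset(0,\infty)^k$, a continuous map $\phi$ from $B$ to the interior of $Y$, numbers $\beta,\epsilon'>0$, and a field $G$ on $B\times Y$ of the form
$$\dot z=\sum_{j=1}^k v_jy_j,\qquad \dot y_j=\Lambda\,(\ell_j\cdot z-\log y_j), \tag{3}$$
with $\Lambda>0$ and the following property. Let $(z,y)$ be an $\epsilon'$-solution of $G$ with sufficiently small step and $\|y(0)-\phi(z(0))\|\le\beta$. Then $y$ stays in $Y$ as long as $z$ stays in $B$, and $z$ is an $\epsilon$-solution of $F$.

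The second step enforces the labels. Nodes with the same label are tied together by links of very high capacity, and the constant labels are maintained by congestion control itself.

*Lemma 8:* Suppose a circuit realizes $G$ on $B$ within $\epsilon/4$.

(a) Some network $\epsilon$-emulates $G$ on $B$.

(b) Given an interior point $z^0$ and $\epsilon''>0$, some network satisfies the conclusion of Theorem 3 for $G$, with the marked prices within $\epsilon''$ of $z^0$ in slot $\lceil T/\gamma\rceil$.

Theorems 2 and 3 follow. The field (3) is realizable by Lemma 6. Apply Lemma 8 to it with accuracy $\epsilon'$ and starting point $(z^0,\phi(z^0))$. Shrink the initial set, or $\epsilon''$, so that $\|y-\phi(z)\|\le\beta$ at the start. Then apply Lemma 7, and mark only the first $m$ sources.

## V. Extension to general schedulers

We now ask which schedulers behave in this way. A *cell* is a generalized switch [15] with $L$ links and its own scheduler. In each slot it draws a channel state, independently of the past and of other cells. It reads this state and the nominal weights $w_l$, each equal to $c_l$ times the differential of link $l$. It then selects service factors $s_l\in[0,H]$, and link $l$ carries $c_ls_l$ toward its lower-priced end. Interference and fading inside the cell are arbitrary, and the scheduler may be randomized.

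Let $\mu(w)=E[s]$ be the mean service. We assume that, on $\Omega=(0,\infty)^L$, the map $\mu$ is continuous almost everywhere and *scale-invariant*: $\mu(tw)=\mu(w)$ for $t>0$.

A *hybrid network* consists of copies of the cell, with arbitrary nominal capacities and separate endpoints for each link, together with two perfectly scheduled fixed-rate components:

- links that interfere with nothing;
- pairs of links that exclude only each other, of which the heavier is served.

Congestion control and price updates are as in Section III.

*Definition 9:* The cell is *exact* if there is a compact convex $\Pi'\subset\mathbb R_+^L$ such that $\mu(w)\in\arg\max_{r\in\Pi'}w\cdot r$ for almost every $w$. It is *integrable* if $\mu=\nabla\Phi$ almost everywhere for a Lipschitz function $\Phi$. It is *universal* if, for every $B$, continuous $F$ and $\epsilon$, some hybrid network $\epsilon$-emulates $F$ on $B$.

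An exact cell is integrable, with $\Phi$ the support function of $\Pi'$. If the maximizing property holds at every $w\ge0$, then (1) is the dual algorithm of [1] with $\Pi'$ as the cell's mean rate region, and the convergence analysis of [1] applies. The region $\Pi'$ may be much smaller than the true one.

*Theorem 10:* Every cell that is not integrable is universal.

*Theorem 11:* Suppose that $\mu$ takes finitely many values, as it does for a deterministic scheduler with finitely many channel states and service vectors. Suppose also that $\mu_l$ is nondecreasing in $w_l$ for each $l$. Then the cell is exact or universal.

Note that the approximation ratio appears in neither theorem. Without the hypotheses of Theorem 11 a cell may be integrable but not exact, and we do not classify that case.

## VI. Examples

The first three examples use greedy scheduling with fixed channels. Under fading they hold with high probability for $e^{c/\gamma}$ slots. All are consequences of the theorems, not simulations.

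### A. Oscillation and Chaos

Given $R>1$, choose $a>r>0$ with $a-r<1/(2R)$ and $a+r>2R$. With $u=z-(a,a)$, let
$$F(z)=(-u_2,u_1)+(r^2-u_1^2-u_2^2)\,u .$$
The circle of radius $r$ is asymptotically stable. By Theorem 3 and Corollary 4, there is a network in which, from empty queues and for every small $\gamma$, one source rate exceeds $R$ and falls below $1/R$ in every window of $7/(\kappa\gamma)$ slots after the start-up period.

Likewise, an affine copy of the Lorenz system gives a network in which three prices stay near its global attractor forever. They track true Lorenz trajectories on every window of a prescribed length.

### B. Dependence on Initial Prices

Take $m=1$ and a field with stable zeros at $R,R^2,\dots,R^k$. Theorem 2 gives one network with $k$ open sets of initial prices that lead to long-run rates near $R^{-1},\dots,R^{-k}$ for the same source. Time averaging, which is the notion of convergence used in [1], therefore does not recover a unique operating point.

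### C. Nearly Perfect Schedulers

The proof of Theorem 11 shows that, for an integrable cell, the mean scheduled weight $w\cdot\mu(w)$ agrees almost everywhere with a Lipschitz function. A jump across a hyperplane thus implies universality. Two cells with fixed channels illustrate this, for any $\delta\in(0,1)$:

- Two conflicting links, where the first is served exactly when $w_1>(1+\delta)w_2$.
- Three links with the conflicts of a path, scheduled perfectly with probability $1-\delta$ and greedily otherwise. The jump is at $w_1=w_2>w_3$.

Both attain at least $1-\delta$ times the maximum weight in expectation, and both are universal.

## VII. Conclusions

We have shown that, with the greedy scheduler of [1], designated prices in a suitably built network can approximately follow any continuous vector field. Bounded i.i.d. fading without outages does not prevent this over exponentially long periods. In hybrid networks the same is true, from suitable initial prices, of every non-integrable scheduler in the class of Section V. For a designer who must simplify the link layer, this favors exact optimization over a restricted set of schedules to approximate optimization over all of them.

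Three questions remain. First, our networks use widely spread capacities, and we do not know what happens with single-rate devices. Second, it would be useful to find the smallest network that oscillates. Third, under fading we have not described the stationary distribution, which governs times beyond $e^{c/\gamma}$.

## Appendix: Proofs for Corollary 4, Lemmas 7 and 8, and Theorems 10 and 11

We repeatedly use the following *last-exit bound* and its mirror image. Suppose a real sequence $u$ rises by at most $\alpha$ in one step. Suppose also that $u(t)-u(s)\le\alpha'$ whenever $u>a$ at all of $s,\dots,t-1$. Once $u\le a$, it never exceeds $a+\alpha+\alpha'$. To see this, consider the last time at which $u\le a$.

**(Corollary 4)** *Proof:* Shrink $\delta$ so that the $\delta$-neighborhood of $\mathcal A$ lies in $B$. By asymptotic stability there are $\delta'\le\delta/2$ and $T'\ge T$ such that every solution starting within $\delta'$ of $\mathcal A$ stays within $\delta/2$ of it, and is within $\delta'/2$ of it from time $T'$ on.

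By (2) and Gronwall's inequality, for $3T'/\sigma$ steps after step $s$ an $\epsilon$-solution is within
$$(\epsilon(1+3T')+O(\sigma))\,e^{3T'\mathrm{Lip}(F)}$$
of the solution through $z(s)$, as long as both lie in $B$. Make this less than $\delta'/2$. By induction, the sequence is within $\delta'$ of $\mathcal A$ at every multiple of $\lceil T'/\sigma\rceil$, and within $\delta$ in between. Every window of $T/\sigma$ steps lies in two consecutive blocks. ■

**(Lemma 7)** *Proof:* By the Stone–Weierstrass theorem there are functions $\phi_j(z)=e^{\ell_j\cdot z}$ and vectors $v_j$ with $\|F-\sum_jv_j\phi_j\|\le\epsilon/3$ on $B$. Choose $\beta>0$ with $3\beta<\min_j\min_B\phi_j$ and $2\beta\sum_j\|v_j\|\le\epsilon/3$. Put
$$Y=\prod_j\big[\min_B\phi_j-3\beta,\ \max_B\phi_j+3\beta\big].$$
Let $M$ bound $\|\sum_jv_jy_j\|$ on $Y$, and let $M'$ be a Lipschitz constant of $\phi$ on $B$. Choose $\Lambda$ so that
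$$\Lambda\,|\ell_j\cdot z-\log y_j|\ge M'(M+1)+1$$
whenever $(z,y)\in B\times Y$ and $|y_j-\phi_j(z)|\ge\beta$.

Let $\epsilon'\le1$ and $u=y_j-\phi_j(z)$, and consider times at which $z\in B$. By (2),
$$|\phi_j(z(t))-\phi_j(z(s))|\le M'\big(\epsilon'+(M+1)\sigma(t-s)\big).$$
If $u>\beta$ at $s,\dots,t-1$, then (2) also gives $y_j(t)-y_j(s)\le\epsilon'-M'(M+1)\sigma(t-s)$. Hence $u(t)-u(s)\le(M'+1)\epsilon'$. One step changes $u$ by at most $(M'+1)\epsilon'+O(\sigma)$.

For small $\epsilon'$ and $\sigma$, the last-exit bound and its mirror image give $|u|\le2\beta$. So $y$ stays in $Y$, and $\|\sum_jv_jy_j-F(z)\|\le2\epsilon/3$. It remains to take $\epsilon'\le\epsilon/3$. ■

**(Lemma 8a)** *Proof:* Take $\eta$ from Definition 5. Decrease it so that $\eta\le1/4$ and every constant label and every coordinate of $B$ is at least $2\eta$. Put $X=1/\eta$. Multiply all capacities by a number $\lambda$ with $1/(\lambda z_i)\le\epsilon/4$ on $B$. Let $K_0$ be $H$ times the resulting total capacity of the elements.

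Choose $\rho>0$ such that, for every constant label $\theta$,
$$|\min\{1/p,X\}-1/\theta|\ge2\rho\qquad\text{whenever }p\ge0,\ |p-\theta|\ge\eta/8. \tag{4}$$
Choose integers $N\ge\lambda$ and $n_0\ge K_0/\rho$, both larger than the number of nodes of the circuit. Set $\kappa=\lambda/N$.

*The network.* The nodes are divided into clusters, each with a hub.

- Cluster $i$ contains the nodes labelled $i$, a marked source as hub, and idle nodes, $N$ in all.
- Cluster $\theta$ contains the nodes labelled $\theta$, $n_0$ sources of which one is the hub, one drain node, and idle nodes, $2n_0$ in all. The drain node is joined to a new node by a *drain link* of nominal capacity $n_0/(\theta\bar h)$.
- The ground cluster contains the far ends of the drain links, with $d$ as hub.

Each hub is joined to every other node of its cluster by a *wire* of nominal capacity $C$. All other links are called *slow*. Write $\bar p$ for the mean price of a cluster, except that $\bar p=0$ for the ground cluster. Write $z_i$ for the price of hub $i$.

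Let $\bar P$ be one more than the largest constant label or coordinate of $B$. The following numbers do not depend on $C$:

- the number $\nu$ of nodes;
- a bound $K$ on the Euclidean norm of the vector of net amounts that sources and slow links add to the nodes in one slot;
- a bound $W$ on the weight of a slow link when all prices are at most $\bar P$;
- $w_0$, defined as $\eta$ times the smallest nominal capacity of a slow link.

Let $K_C$ be the analogue of $K$ with wires included. Fix a positive $\zeta\le\min\{\rho/4,\eta/16,\kappa\epsilon/2\}$. We will take $C$ large and then $\gamma_0$ small, with $\gamma_0K_C\le\zeta$. The estimates below assume that all prices in earlier slots are at most $\bar P$. Steps 1 and 3 show by induction that this holds until $z$ leaves $B$.

*Step 1: prices in a cluster agree.* Let $D(t)$ be the Euclidean norm of the vector of deviations $p_v-\bar p$ over all nodes. Let $S(t)$ be the total weight of the scheduled wires. The wire traffic has inner product $-S(t)$ with the deviation vector. Truncation at zero is a contraction that fixes $0$, so it cannot increase $D$. Therefore
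$$D(t+1)^2\le D(t)^2+2\gamma\,(KD(t)-S(t))+\gamma^2K_C^2. \tag{5}$$
Put $D_0=\sqrt\nu\,(W+1)/C$, and take $C$ so large that $D_0\le\min\{\eta/16,\epsilon/8,1/(4K)\}$.

Since $D^2\le\sum_v(p_v-p_{\mathrm{hub}(v)})^2$, some wire has differential at least $D/\sqrt\nu$. If $D\ge D_0$, its weight is at least $W+1$. The heaviest link of the network is then a wire, and it is scheduled, so $S\ge1$.

For small $\gamma$, (5) now shows that $D$ does not increase while $D_0\le D\le2D_0$. If $D<D_0$, it increases by at most $\gamma K_C\le D_0$. Hence $D(0)\le D_0$ implies $D(t)\le2D_0\le\eta/8$ throughout.

*Step 2: wires rarely interfere.* Call slot $t$ *disturbed* if $S(t)\ge w_0$. In an undisturbed slot the greedy scan accepts no wire before it reaches weights below $w_0$. So every element or drain link whose differentials are all at least $\eta$ is scheduled as in isolation.

Summing (5), the number $n(s,t)$ of disturbed slots among $s,\dots,t-1$ satisfies
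$$2w_0\,\gamma\, n(s,t)\le4D_0^2+\gamma(t-s)\,(4KD_0+\gamma K_C^2).$$
Thus $\gamma n(s,t)$ is an arbitrarily small multiple of $1+\gamma(t-s)$ when $C$ is large and $\gamma$ is small.

Next consider the deliveries that the elements would make in isolation, and the capacities of the drain links. Subtracting their conditional means gives finitely many martingale difference sequences, bounded by some $K'$. Fix $\zeta'>0$. By Azuma's inequality and $(1+\gamma k)^2\ge4\gamma k$, a sum of $k$ consecutive terms exceeds $\zeta'(1+\gamma k)/\gamma$ in absolute value with probability at most $2e^{-2\zeta'^2/(K'^2\gamma)}$.

Take $c=\zeta'^2/(2K'^2)$ and a union bound over all windows up to slot $e^{c/\gamma}$. For small $\gamma$ the failure probability is at most $e^{-c/\gamma}$. With fixed channels these differences vanish.

We work on the good event from now on. With suitable $\zeta'$, $C$ and $\gamma_0$, disturbed slots and channel fluctuations together change any cluster mean, between $s$ and $t$, by at most
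$$\mathcal E(s,t)=\zeta\,(1+\gamma(t-s)).$$

*Step 3: constant labels are maintained.* Wires do not change the total price of a non-ground cluster.

Suppose $\bar p_\theta>\theta+\eta/4$ in slots $s,\dots,t-1$. Every price in the cluster then exceeds $\theta+\eta/8$. There is no truncation, and the drain link has differential at least $\eta$. By (4), the sources supply at most $n_0/\theta-2\rho n_0$ per slot. The elements supply at most $K_0\le\rho n_0$, and the mean capacity of the drain is $n_0/\theta$. Hence
$$\bar p_\theta(t)-\bar p_\theta(s)\le-\tfrac\rho2\,\gamma(t-s)+\mathcal E(s,t).$$
The mirror inequality holds when $\bar p_\theta<\theta-\eta/4$, because truncation only raises prices and the drain never removes more than its capacity.

By the last-exit bound, once $\bar p_\theta$ is within $\eta/4$ of $\theta$, it stays within $\eta/2$. If it starts from zero, it never exceeds $\theta+\eta/2$, and it comes within $\eta/4$ of $\theta$ by slot $T_0/\gamma$, where $T_0=4\bar P/\rho$.

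*Step 4: the marked prices follow $G$.* As initial set take the price vectors within $\min\{D_0/\sqrt\nu,\eta/8\}$ of the one that equals $z_i^0$ on cluster $i$, $\theta$ on cluster $\theta$, and $0$ on the ground cluster.

While $z\in B$, Steps 1 and 3 put every node of the circuit within $\eta$ of its nominal price at $z$. There is no truncation in cluster $i$, and its source sends $1/z_i\le\lambda\epsilon/4$.

In an undisturbed slot, the actual delivery of the elements differs from their delivery in isolation by at most $2H\lambda Z_\eta$. Here $Z_\eta$ refers to the unscaled circuit. Using Definition 5 and $|z_i-\bar p_i|\le2D_0$, we obtain
$$\Big|z_i(t)-z_i(s)-\kappa\gamma\sum_{r=s}^{t-1}G_i(z(r))\Big|\le4D_0+\tfrac\epsilon2\,\kappa\gamma(t-s)+\mathcal E(s,t)\le\epsilon\,(1+\kappa\gamma(t-s)).$$
This is (2). ■

**(Lemma 8b)** *Proof:* We add elements that pull the marked prices to $z^0$ and are later switched off. In this proof, "time $T$" means slot $\lceil T/\gamma\rceil$.

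Decrease $\eta$ so that $4\eta$ is less than $\epsilon''$ and less than the distance from $z^0$ to the boundary of $B$. Let $b$ be the largest coordinate of $B$, and put $P=16H^2(b+1)$. Add the constant labels $P$ and $z_i^0$. Also add a *timer* cluster. It is built like a second cluster for the constant $P$, but is padded with idle nodes to size $2Rn_0$.

For each $i$ add a *starter*. This is a path whose four nodes lie in the timer, cluster $P$, cluster $z_i^0$ and cluster $i$, in this order. Its links $1,2,3$ have nominal capacities $4HN$, $N$ and $N$.

The parameters are chosen in the following order.

1. Choose $\rho$, $\bar P$ and $T_0$ as before, including the new labels.
2. Put $T_1=T_0+2b+2$. Take an integer $R\ge T_1(X+\rho)$, and put $T=\max\{T_1,RT_0\}$.
3. Let $K_1$ be $H$ times the total capacity of the scaled circuit without starters. Take $N$ as before and with $N\ge(T+1)(X+K_1)/\eta$.
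4. Choose $K_0$ and $n_0$ as before, including the starters, and require also $\zeta\le\rho/(4R)$.

We have $D(0)=0$, so Steps 1–3 apply. For the timer, Step 3 holds with $\rho/R$ in place of $\rho$. Hence the ordinary constant clusters are within $\eta/2$ of their labels from time $T_0$ on, and the timer is within $\eta/2$ of $P$ from time $T$ on.

While the timer's mean exceeds $\eta/4$, there is no truncation in it and its drain can only remove traffic. Its mean then rises by at most $\gamma(X+\rho)/(2R)$ per slot. So it is at most $1$ up to time $T_1$.

By the choice of $N$, the marked source and the original circuit move $\bar p_i$ by at most $\eta$ in total up to time $T$. Whenever $\bar p_i>z_i^0+\eta$, there is no truncation and link 3 can only remove traffic from cluster $i$. The last-exit bound gives $\bar p_i\le z_i^0+2\eta+\zeta$ up to time $T$. In particular, all prices stay below $\bar P$.

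After time $T_0$, the differential of link 2 lies in $[P/2,P]$. Between $T_0$ and $T_1$, link 1 has weight at least $2HNP$, so it is heavier than link 2 in every channel state.

If also $\bar p_i<z_i^0-2\eta$, then link 3 has differential above $\eta$ and points into cluster $i$. It is scheduled in every undisturbed slot, and raises $\bar p_i$ by at least $\gamma$. Since $T_1-T_0=2b+2$, the mean $\bar p_i$ reaches $z_i^0-2\eta$ by time $T_1$.

Below that level link 3 never removes traffic, so $\bar p_i\ge z_i^0-3\eta-\zeta$ from then until time $T$. At time $T$, therefore, $\|z-z^0\|\le4\eta$.

After time $T$, and while $z\in B$, the weights of links 1 and 3 are at most $8H^2N\eta$ and $HN(b+1)$. Both are less than $NP/2$, which is a lower bound on the weight of link 2. So in every undisturbed slot link 2 is scheduled and link 3 is blocked. The starters then affect cluster $i$ only in disturbed slots, which are covered by $\mathcal E$. Step 4 applies from time $T$ on. ■

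**(Theorem 10)** *Proof:* For a smooth $\psi\ge0$ with compact support in $\Omega$, define the averaged Jacobian
$$J(\psi)=-\int\mu(w)\,\nabla\psi(w)^T\,dw .$$

*Step 1: two properties of a non-integrable cell.* If every $J(\psi)$ were symmetric, $\mu$ would be curl-free as a distribution. By the Poincaré lemma on the convex set $\Omega$, it would be a gradient. So $J_{lk}(\psi)\ne J_{kl}(\psi)$ for some $\psi$, $l$ and $k$.

We claim also that $u^TJ(\psi')u<0$ for some $\psi'$ and $u$. Otherwise every mollification of $\mu$ is a monotone map. Passing to the limit gives
$$(\mu(w)-\mu(w'))\cdot(w-w')\ge0$$
for all continuity points $w,w'$. Replace $w'$ by $tw'$ and let $t\to0$. This gives $w\cdot\mu(w)\ge w\cdot\mu(w')$. The cell would then be exact, with $\Pi'$ the closed convex hull of the values of $\mu$ at continuity points. It would thus be integrable, a contradiction.

*Step 2: linear fields from a cell.* We use Definition 5 with cells, pairs and single links as elements. For now we allow constant labels of either sign. Lemma 6(a) still holds.

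Assign to each link $l$ a variable $i(l)$ and a real number $a_l$. Let $A$ be the matrix with columns $a_le_{i(l)}$. We claim that $z\mapsto-AJ(\psi)A^Tz$ is realizable.

For $w$ in the support of $\psi$ and small $\delta>0$, take the following copy of the cell. If $a_l\ne0$, link $l$ has capacity $\delta|a_l|$ and joins label $i(l)$ to the constant $-w_l/(\delta a_l)$. If $a_l=0$, it has capacity $w_l$ and joins the constants $1$ and $2$. The nominal weight vector is $w+\delta A^Tz$, and the mean delivery is $-\delta A\mu(w+\delta A^Tz)$.

Take one such copy for each point $w$ of a grid of spacing $\Delta$ with $\psi(w)>0$. Multiply its capacities by $\psi(w)\Delta^L/\delta^2$. By scale invariance, the total delivery is a Riemann sum for
$$-\frac1\delta\,A\int\psi(w)\,\mu(w+\delta A^Tz)\,dw=\text{const}-AJ(\psi)A^Tz+O(\delta).$$
The equality follows by moving the shift onto $\psi$.

Fix $\delta$, and take $\eta$ so small that the perturbed weights move by less than $\Delta/2$. Then $Z_\eta=0$. Uniformly in $z$, the error of the sum is at most a constant times $\Delta$, plus a constant times the integral, over a fixed compact set, of the oscillation of $\mu$ on balls of radius $\Delta$. This integral tends to zero with $\Delta$, because $\mu$ is bounded and continuous almost everywhere. Cancelling the constant and letting $\delta\to0$ proves the claim.

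Note that the constants joined to a variable are positive if $a_l\le0$ for all links assigned to it.

*Step 3: one-way couplings.* Let $z$ be one of the first $m$ variables of (3), and let $y$ be an auxiliary variable. We will use only coefficients $a_l\le0$ at $z$.

Assign all links to $y$, with $a=u$ and the function $\psi'$. This realizes a positive multiple of $ye_y$. Lemma 6(a) gives $-ye_y$. So every multiple of $ye_y$ is realizable.

Now assign link $l$ to $z$ with $a_l=-\alpha$, and link $k$ to $y$ with $a_k=\pm1/\alpha$, where $\alpha>0$. Set the other coefficients to zero. With $J=J(\psi)$, the field is
$$-\alpha^2J_{ll}\,ze_z\pm(J_{lk}\,ye_z+J_{kl}\,ze_y)-\alpha^{-2}J_{kk}\,ye_y .$$
Cancel the last term and let $\alpha\to0$. This realizes $\pm(J_{lk}\,ye_z+J_{kl}\,ze_y)$.

A perfectly scheduled pair is itself a cell, with mean service $\nabla\max\{w_1,w_2\}$. For a test function $\chi\ge0$ that is positive somewhere on the diagonal, its averaged Jacobian has both off-diagonal entries equal to $-\int\chi(t,t)\,dt\ne0$. The same construction therefore realizes $\pm(ye_z+ze_y)$.

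Since $J_{lk}\ne J_{kl}$, linear combinations give $\pm ye_z$ and $\pm ze_y$ separately. With Lemma 6(a), the field (3) is realizable.

*Step 4: the network.* Fix a circuit that realizes (3) within $\epsilon'/4$. Each of its links joins two positive constants, or joins a variable to a constant node of its own. Negative constants occur only at auxiliary variables. Add one large number to all auxiliary variables and to the constants joined to them. No differential changes, and all labels become positive.

The proof of Lemma 8(a) now applies, with fixed-rate, non-interfering wires and drain links. Every wire is served in every slot, so Step 1 of that proof holds. Every element is always scheduled in isolation, so disturbed slots play no role. The martingale terms now include the scheduler's own randomness. Lemma 7, applied to the unshifted variables, completes the proof. ■

**(Theorem 11)** *Proof:* By Theorem 10 it suffices to show that an integrable cell of this kind is exact.

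Let $\mu=\nabla\Phi$ almost everywhere. Extend $\Phi$ continuously to the closed orthant and normalize it by $\Phi(0)=0$. For $t>0$, the function $\Phi(tw)/t$ has the same gradient and the same value at $0$, so it equals $\Phi$. Euler's identity gives $\Phi(w)=w\cdot\mu(w)$ almost everywhere. This part uses only scale invariance.

Let $\mathcal R$ be the finite set of values of $\mu$. By continuity, $\Phi(w)\in\{w\cdot r:r\in\mathcal R\}$ for every $w$. The hyperplanes $w\cdot r=w\cdot r'$, for distinct $r,r'\in\mathcal R$, cut $\Omega$ into convex regions. On each region $\Phi$ is linear.

Consider a facet between two regions, with normal $n$. Choose $l$ with $n_l\ne0$, and orient $n$ so that $n_l>0$. Since $\Phi$ is continuous, its gradient jumps by a multiple $\alpha n$ when the facet is crossed in direction $n$. Monotonicity of $\mu_l$ along almost every line parallel to the $l$th axis gives $\alpha n_l\ge0$, so $\alpha\ge0$.

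Thus $\Phi$ is convex along every segment that meets the hyperplanes only transversally and in the interiors of facets. By continuity it is convex on $\Omega$. For all $w,w'$ at which $\mu=\nabla\Phi$,
$$w\cdot\mu(w)=\Phi(w)\ge\Phi(w')+\mu(w')\cdot(w-w')=w\cdot\mu(w').$$
So the cell is exact, with $\Pi'$ the convex hull of these values $\mu(w')$. ■
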